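\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\e}{\epsilon}
\newcommand{\nb}{\nabla}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\tH}{\widetilde H}
\newcommand{\be}{\mathbf e}

\title{On Cyclic Batch Sizes and the Choice of Minima:\\ The Attainable Limiting Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the isotropic diffusion model of stochastic gradient descent (SGD) with a large
constant batch, each global minimizer has long-run probability proportional to the
inverse square root of its Hessian determinant. We ask which other laws arise when a
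bounded periodic number of samples is added to the batch. Although the relative size
of this change vanishes in the large batch limit, its effect does not. We compute the
limiting law in every dimension and for any number of minima, with or without momentum.
Under nondegeneracy assumptions, we show that the closure of the set of attainable laws
is an explicit polytope. There is only one kind of obstruction: the rate of loss
decrease along one descent from a saddle is a convolution, with a probability measure,
of the rate along the opposite descent. This obstruction can prevent every cycle from
helping a sharp minimum. It disappears after an arbitrarily small change of the loss,
or with underdamped momentum and distinct Hessian eigenvalues. Every law on the global
minimizers can then be approached, including the point mass at the sharpest one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

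Consider the minimization of a risk function $L(w)=\E[L_n(w)]$ over $w\in\R^d$, where
$L_n$ is the loss on one sample. Mini-batch SGD with learning rate $\gamma$ iterates
\begin{equation}
\label{eq:sgd}
w_{k+1}=w_k-\frac{\gamma}{M_k}\sum_{n\in B_k}\nb L_n(w_k),
\end{equation}
where the batch $B_k$ has size $M_k$. Experiments of Keskar et al.~\cite{keskar} link
large batches to sharp minima, which raises the question of how much control the
sequence $M_k$ has over the minimum that is found.

Dai and Zhu~\cite{daizhu} study this question through a stochastic differential
equation (SDE) with isotropic noise and a time-dependent batch size. They conclude
that the batch size sets the speed of convergence, while the long-run odds between
two minima of equal depth are set by the Hessian determinants alone. Their schedules
converge as time tends to infinity, and for momentum SGD they are constant. Schedules
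that cycle have also been used in training (Mu et al.~\cite{mu}). We therefore ask:
\begin{quote}
\emph{Which long-run laws on the global minimizers can be produced by cycling a large
batch size?}
\end{quote}

We take the batch size $M+m(t)$, with $m$ a fixed periodic function, and let first
$t\to\infty$ and then $M\to\infty$. The schedule never looks at the iterate, and the
ratio of its largest to its smallest batch tends to one. Our findings are as follows.
The determinant rule acquires an explicit factor, which depends on the rate at which
the loss falls along the descents from the saddles (Theorem~\ref{thm:law}). As $m$
varies, the resulting laws are dense in a polytope whose inequalities are given by a
convolution order between these rates (Theorem~\ref{thm:reach}, our main result). For
a dense set of losses the polytope is the whole simplex (Proposition~\ref{prop:dense}).
Both theorems hold for momentum SGD, where a condition on the Hessian eigenvalues
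guarantees the whole simplex (Theorems~\ref{thm:mom} and~\ref{thm:momall}).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results
for SGD, and Section~\ref{sec:mom} those for momentum SGD. Section~\ref{sec:example}
solves an example, Section~\ref{sec:related} compares with earlier work, and
Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{SDE Modeling for Cyclic Batch Sizes}
\label{sec:model}

\subsection{Cycles}

A \emph{cycle} is a periodic, integer-valued step function $m$ with finitely many jumps
per period. We write $P$ for its period. When the gradient covariance is $\beta I$
with $\beta$ constant, the SDE model of \eqref{eq:sgd} with batch size $M+m(t)$ is
(Li et al.~\cite{li}; Dai and Zhu~\cite{daizhu})
\begin{equation}
\label{eq:sde}
dW(t)=-\nb L(W(t))\,dt+\sqrt{2/\eta(t)}\,dB(t),\qquad
\eta(t)=c_0\,[M+m(t)],\quad c_0=\frac{2}{\gamma\beta}.
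\end{equation}
We keep $\gamma$, $\beta$ and $m$ fixed and write
\begin{equation}
\label{eq:eta}
\eta(t)=\e^{-1}+b(t),\qquad \e=\frac1{c_0M},\qquad b=c_0\,m .
\end{equation}
Thus the large batch limit is $\e\to0$.

\subsection{The Determinant Rule}

Let $\check w_1,\dots,\check w_n$ be the local minimizers, assumed nondegenerate, and
let $\I$ index the global ones. Following \cite{daizhu}, we call
$s_i=\det\nb^2L(\check w_i)$ the \emph{sharpness} of $\check w_i$. Fix small disjoint
closed balls $\mathcal B_i$ centered at $\check w_i$, such that $\check w_i$ is the only
minimizer of $L$ on $\mathcal B_i$.

For $m=0$ the stationary density is proportional to $e^{-L/\e}$. By Laplace's method
(Hwang~\cite{hwang}; Jastrzebski et al.~\cite{jas}), the probability of $\mathcal B_i$
tends to
\begin{equation}
\label{eq:det}
\pi^0_i=\frac{s_i^{-1/2}}{\sum_{j\in\I}s_j^{-1/2}},\qquad i\in\I .
\end{equation}
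The ratio $\sqrt{s_j/s_i}$ is stated in \cite{daizhu} for shrinking balls at a fixed
batch size. In that limit, continuity of the density gives the ratio one, so we use
fixed balls and $M\to\infty$ throughout.

\section{Selection of Minima in Large Batch Training}
\label{sec:main}

\subsection{Main Assumptions}

We normalize $\min L=0$. A \emph{saddle} is a critical point of index one.
\begin{itemize}
\item[](A.1) $L$ is smooth, $\nb^2L$ is bounded, and $w\cdot\nb L(w)\ge c|w|^2-C$ for
some $c,C>0$.
\item[](A.2) All critical points are nondegenerate. The value of $L$ at a saddle is
not taken at any other critical point.
\end{itemize}
Near a saddle $z$, the set $\{L<L(z)\}$ has two pieces. The saddle is \emph{separating}
if these lie in different connected components of $\{L<L(z)\}$. As the level rises,
components of the sublevel set are born at local minimizers and merge in pairs at
separating saddles. Hence there are $n-1$ separating saddles $z_1,\dots,z_{n-1}$. Two
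orbits $\phi_k^+$ and $\phi_k^-$ of $\dot w=-\nb L(w)$ leave $z_k$, one into each piece.
We call them the \emph{descents} from $z_k$.
\begin{itemize}
\item[](A.3) Each descent $\phi_k^\pm$ converges to a local minimizer, whose index we
denote by $k^\pm$.
\item[](A.4) The negative eigenvalues of $\nb^2L(z_1),\dots,\nb^2L(z_{n-1})$ are
pairwise distinct.
\end{itemize}
Assumption (A.3) holds if $d=1$, and more generally if the gradient flow is
Morse--Smale. Assumption (A.4) is empty for two wells. The edge $\{k^+,k^-\}$ joins the
two components that merge at $z_k$. These $n-1$ edges therefore form a tree on
$\{1,\dots,n\}$, which we call the \emph{saddle tree}.

\begin{lemma}
\label{lem:periodic}
Under (A.1), for each cycle and all large $M$, there is a $P$-periodic family of
densities $p_\infty(\cdot,t)$ preserved by \eqref{eq:sde}. For every initial law, the
total variation distance between the law of $W(t)$ and $p_\infty(\cdot,t)$ tends to
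zero as $t\to\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:setup}.

\subsection{The Limiting Law of a Cycle}

\begin{definition}[Profile]
The \emph{profile} of the descent $\phi_k^\pm$ is the function
\[
g_k^\pm(t)=-\frac{d}{dt}L(\phi_k^\pm(t))=|\nb L(\phi_k^\pm(t))|^2,\qquad t\in\R .
\]
\end{definition}

A profile is defined up to translation and decays exponentially at both ends. Its mass
$\|g_k^\pm\|_1$ is the barrier height $L(z_k)-L(\check w_{k^\pm})$. For a bounded
measurable $P$-periodic function $b$, put
\begin{equation}
\label{eq:A}
A_b(g)=\frac1P\int_0^P e^{-(b*g)(t)}\,dt,\qquad (b*g)(t)=\int_\R b(t-r)g(r)\,dr .
\end{equation}
This number does not change when $g$ is translated. Since the saddle tree is a tree,
the equations
\begin{equation}
\label{eq:balance}
R_{k^+}\,A_b(g_k^+)=R_{k^-}\,A_b(g_k^-),\qquad k=1,\dots,n-1,
\end{equation}
determine positive numbers $R_1,\dots,R_n$ up to a common factor.

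\begin{theorem}
\label{thm:law}
Assume (A.1)--(A.3) and fix a cycle $m$. For every local minimizer $\check w_i$, as
$M\to\infty$ and uniformly in $t$,
\[
\int_{\mathcal B_i}p_\infty(w,t)\,dw
=(1+o(1))\,\frac{R_i\,s_i^{-1/2}\,e^{-L(\check w_i)/\e}}{\sum_{j\in\I}R_j\,s_j^{-1/2}} .
\]
In particular, the limiting law on the global minimizers is
$\pi^m_i=R_is_i^{-1/2}/\sum_{j\in\I}R_js_j^{-1/2}$.
\end{theorem}

We prove Theorem~\ref{thm:law} in Appendix~\ref{app:law}, and make two remarks. First,
$b*g$ is nearly $\|g\|_1b$ for a very slow cycle, and nearly $\|g\|_1$ times the mean
of $b$ for a very fast one. In both extremes two wells of equal depth obey
\eqref{eq:det}. The departure from that rule comes from periods comparable to the
duration of a descent. Second, for $b(t)=a\cos\omega t$, which is a weak limit of
functions $c_0m$, we get $A_b(g)=I_0(a|\hat g(\omega)|)$. Here $I_0$ is the modified
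Bessel function and $\hat g$ is the Fourier transform. A strong sinusoid thus empties
the well whose profile responds more at frequency $\omega$.

\subsection{The Attainable Laws}

\begin{definition}[Blur]
A profile $g$ is a \emph{blur} of a profile $g'$ if $g=\mu*g'$ for some probability
measure $\mu$ on $\R$. We write $i\preceq j$ if $\{i,j\}$ is an edge of the saddle tree
and, at its saddle, the profile descending to $\check w_j$ is a blur of the profile
descending to $\check w_i$.
\end{definition}

Blurring preserves mass, so $i\preceq j$ forces $L(\check w_i)=L(\check w_j)$. Let
$\Delta$ be the simplex of probability vectors on $\I$, and let $\Pi\subset\Delta$ be
the closure of $\{\pi^m: m\text{ is a cycle}\}$.

\begin{theorem}
\label{thm:reach}
Under (A.1)--(A.4),
\[
\Pi=\bigl\{\pi\in\Delta:\ \pi_i\sqrt{s_i}\le\pi_j\sqrt{s_j}\ \text{ for all }
i,j\in\I\text{ with } i\preceq j\bigr\}.
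\]
\end{theorem}

The proof is in Appendix~\ref{app:reach}. A single function $m$ acts on all saddles at
once, and the main point is that it can nevertheless set the odds across each saddle
independently of the others.

Theorem~\ref{thm:reach} gives a dichotomy for each global minimizer $\check w_i$. If
$i\preceq j$ for some $j$, no cycle improves the odds of $\check w_i$ against
$\check w_j$ beyond the determinant rule. Otherwise $\sup_m\pi_i^m=1$, however sharp
$\check w_i$ is. Also, $\Pi=\Delta$ whenever no two global minimizers are adjacent in
the saddle tree.

For $d=1$, the profile descending to $\check w_i$ decays like $e^{-2s_it}$. A blur
cannot have a thinner tail, so $i\preceq j$ implies $s_j\le s_i$. The relation $\preceq$
is then a strong form of ``sharper than''. It does occur, as Section~\ref{sec:example}
shows, but it is fragile.

\begin{proposition}
\label{prop:dense}
Let $L$ satisfy (A.1)--(A.4), and let $q\ge2$ be an integer. There are smooth functions
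$\widetilde L$, arbitrarily close to $L$ in $C^q$, that satisfy (A.1)--(A.4) and have
$\Pi=\Delta$. They have the same critical points as $L$, and they equal $L$ near these
points and outside a compact set.
\end{proposition}

The proof is in Appendix~\ref{app:dense}. The perturbation changes none of the
quantities in \eqref{eq:det} or in the Eyring--Kramers formula.

\section{SDE Modeling for Momentum SGD}
\label{sec:mom}

For momentum parameter $\xi\in(0,1)$, the SDE model of \cite{li,daizhu} with batch size
$M+m(t)$ reads
\begin{equation}
\label{eq:msde}
dW=V\,dt,\qquad dV=-\nb L(W)\,dt-\alpha V\,dt+\sqrt{2\alpha/\eta(t)}\,dB(t),
\qquad\alpha=\frac{1-\xi}{\sqrt\gamma}.
\end{equation}
Here $\eta$ is given by \eqref{eq:eta} with $c_0=2(1-\xi)/(\gamma\beta)$. The descents
from $z_k$ are now the two noiseless orbits $(w_k^\pm,v_k^\pm)$ of \eqref{eq:msde} that
leave $(z_k,0)$. Assumption (A.3) and the saddle tree refer to these orbits. The
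profile is the rate of decrease of the energy $L(w)+|v|^2/2$, namely
\[
g_k^\pm(t)=\alpha\,|v_k^\pm(t)|^2 .
\]

\begin{theorem}
\label{thm:mom}
With these definitions, Lemma~\ref{lem:periodic} holds for $(W,V)$, and
Theorems~\ref{thm:law} and~\ref{thm:reach} hold for the marginal law of $W$.
\end{theorem}

With enough momentum a descent oscillates around its endpoint, at frequencies set by
the Hessian there. A convolution cannot create new frequencies, and this removes the
obstruction.

\begin{theorem}
\label{thm:momall}
Assume (A.1)--(A.4) for \eqref{eq:msde}. Suppose that the $d\,|\I|$ eigenvalues of the
Hessians at the global minimizers are pairwise distinct and larger than
$(1-\xi)^2/(4\gamma)$. Then $\Pi=\Delta$.
\end{theorem}

Appendices~\ref{app:law} and~\ref{app:reach} treat both dynamics together, and so prove
Theorem~\ref{thm:mom}. Theorem~\ref{thm:momall} is proved in Appendix~\ref{app:mom}.

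\section{An Explicit Example}
\label{sec:example}

We build a double well on $\R$ from its profiles. Let $g^-$ be smooth and positive,
with $g^-(t)=e^{2t}$ for $t\le-1$ and $g^-(t)=e^{-4t}$ for $t\ge1$. Define the blur
\[
g^+(t)=\int_0^\infty2e^{-2r}g^-(t-r)\,dr .
\]
Then $g^+(t)=e^{2t}/2$ for $t\le-1$, and $g^+(t)=Ke^{-2t}-e^{-4t}$ for $t\ge1$, where
$K=2\int e^{2r}g^-(r)\,dr$. Set
\[
\phi^\pm(t)=\pm\int_{-\infty}^t\sqrt{g^\pm(r)}\,dr,\qquad
L(\phi^\pm(t))=\int_t^\infty g^\pm(r)\,dr,\qquad \check w_\pm=\phi^\pm(\infty).
\]
Differentiating gives $\dot\phi^\pm=-L'(\phi^\pm)$, so the $g^\pm$ are the profiles of
$L$. Near $0$ we have $L=\|g^-\|_1-w^2/2$, and near $\check w_-$ we have
$L=(w-\check w_-)^2$. Near $\check w_+$, with $y=e^{-t}$,
\[
\check w_+-w=\int_0^y\sqrt{K-r^2}\,dr,\qquad L=Ky^2/2-y^4/4 .
\]
So $L$ is analytic there, with $L''(\check w_+)=1$. Extend $L$ smoothly to $\R$, with no
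further critical points and quadratic at infinity. It has two global minimizers, of
sharpness $s_-=2$ and $s_+=1$.

The profile $g^-$ has the thinner tail, so it is not a blur of $g^+$. For the momentum
flow, (A.3) holds because the energy along a descent is below that of the only saddle.
Our theorems give the following values for the limiting probability of the sharp
minimizer $\check w_-$.
\begin{center}
\begin{tabular}{ll}
\hline
Dynamics and schedules & Closure of the attainable values\\
\hline
Constant batch, with or without momentum & $\{\sqrt2-1\}$\\
Cycles, no momentum & $[0,\sqrt2-1]$\\
Cycles, momentum with $1-\xi<2\sqrt\gamma$ & $[0,1]$\\
\hline
\end{tabular}
\end{center}

For $d\ge2$ the relation $\preceq$ need not follow the determinant. Consider SGD on
$L(w_1)+w_2^2/2+\chi(w_1)w_2^2/(1+w_2^2)$, where $\chi\ge0$ is a smooth bump at
$\check w_+$. The descents and profiles are unchanged, so a cycle can still only help
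$\check w_+$. Its sharpness is now $1+2\chi(\check w_+)$, which can be arbitrarily large.

\section{Related Work}
\label{sec:related}

The equilibrium picture behind \eqref{eq:det} is developed in
\cite{hwang,jas,daizhu}. Azizian et al.~\cite{azizian} describe the long-run law of
time-homogeneous SGD on the large deviation scale, and show how state-dependent noise
changes the preferred minimum. Yang et al.~\cite{yang} attribute the selection of flat
minima to landscape-dependent noise and transient freezing. In our setting the noise
depends on neither position nor direction, and the selection persists as $t\to\infty$.

The closest work is in statistical physics. Reimann et al.~\cite{reimann} show that an
oscillating temperature drives transport in an asymmetric potential. Getfert and
Reimann~\cite{getfert} use path integrals to study one-dimensional escape under
temperature pulses. They observe that short pulses mainly speed up escape from wells of
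large curvature. The idea that modulation can discriminate between wells is thus
already present there. Smelyanskiy, Dykman and coauthors \cite{sdrv,sdg} derive, by
physical asymptotics, that a periodic force corrects the activation energy by an
integral along the unperturbed escape path, which they call the logarithmic
susceptibility. Formula \eqref{eq:A} is the analogue of their rate correction for a
modulated temperature. Resonant effects for underdamped motion appear in \cite{drsv},
and Lehmann et al.~\cite{lrh} give path integral formulas in several dimensions. On
the rigorous side, Berglund~\cite{berglund} obtains the invariant measure and an
Eyring--Kramers law for a slowly forced one-dimensional double well. In that law the
forcing frequency is exponentially small in the inverse noise variance.

Theorem~\ref{thm:law} proves the occupation law at a fixed period, in any dimension,
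for any number of wells, and with inertia. We know of no earlier description, rigorous
or formal, of the set of laws attainable over all protocols, which is the content of
Theorem~\ref{thm:reach}.

Several tools come from elsewhere. The blur relation is the order that compares
location experiments in the sense of Blackwell~\cite{blackwell}; see
Lehmann~\cite{lehmann}. Lemma~\ref{lem:one} uses the separation argument familiar from
that theory. Identity \eqref{eq:FK} is a time-reversal formula of the type introduced
by Jarzynski~\cite{jarzynski} and Crooks~\cite{crooks}. The logarithmic exit time from
a saddle and its random correction go back to Kifer~\cite{kifer}, Day~\cite{day} and
Bakhtin~\cite{bakhtin}. We prove the versions needed for time-dependent and degenerate
noise.

\section{Conclusion}
\label{sec:conclusion}

The determinant rule depends on the convergence of the batch size. A bounded cycle on
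top of a large batch can approach every law that respects the blur relation, and no
other. For a dense set of losses, and for underdamped momentum with distinct Hessian
eigenvalues, this means every law on the global minimizers.

Our results concern the SDE models with constant isotropic gradient covariance. We do
not claim that they transfer to the iteration \eqref{eq:sgd} on the exponentially long
time scales involved. The cycle that approximates a given law depends on the loss and
on the accuracy, and we give no bound on its amplitude or period, or on how large $M$
must be. Symmetric losses, for which (A.2) and (A.4) can fail, are not covered.

\appendix

\section{Proofs of Lemma~\ref{lem:periodic} and Theorem~\ref{thm:law}}
\label{app:law}

We show that the ratio of the periodic density to the Gibbs density is nearly constant
close to each minimizer. We then compute its time average close to each separating
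saddle. The vanishing of the net flux through that saddle gives \eqref{eq:balance}.
Throughout, $\e$ is small, and $c,C>0$ denote constants independent of $\e$ and $t$.

\subsection{Common Notation and Proof of Lemma~\ref{lem:periodic}}
\label{app:setup}

Both models have the form $dX=F(X)\,dt+\sqrt{2/\eta}\,\Sigma\,dB$ with
$F=-\Lambda\nb H$. For \eqref{eq:sde}, take $x=x^\dagger=w$, $H=L$ and
$\Lambda=\Sigma=I$. For \eqref{eq:msde}, take
\[
x=(w,v),\quad x^\dagger=(w,-v),\quad H=L(w)+\tfrac12|v|^2,\quad
\Lambda=\begin{pmatrix}0&-I\\ I&\alpha I\end{pmatrix},\quad
\Sigma=\begin{pmatrix}0\\ \sqrt\alpha\,I\end{pmatrix}.
\]
In both cases $\Lambda+\Lambda^\top=2\Sigma\Sigma^\top$. The generator and the
dissipation are
\[
\G=F\cdot\nb+\eta^{-1}\Delta_\Sigma,\quad
\Delta_\Sigma=\operatorname{Tr}(\Sigma\Sigma^\top\nb^2),\qquad
D=-F\cdot\nb H=|\Sigma^\top\nb H|^2 ,
\]
and the profile of a descent $\phi$ is $D\circ\phi$. By (A.1), $F$ and $\sqrt D$ are
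Lipschitz, $\Delta_\Sigma H$ is bounded, and $|F|^2\asymp H\asymp|x|^2$ at infinity.

We identify critical points of $L$ with those of $H$, and write $x_i$ for the local
minimizers of $H$. Let $J$ be the Jacobian of $F$ at a critical point. Each eigenvalue
$\lambda'$ of $\nb^2L$ gives $J$ the eigenvalue $-\lambda'$ for \eqref{eq:sde}, and the
two roots of $\nu^2+\alpha\nu+\lambda'=0$ for \eqref{eq:msde}. Under (A.2), $J$ is
therefore hyperbolic, with unstable dimension equal to the index. The ranges of
$\Sigma$ and $J\Sigma$ span the state space, so
\begin{equation}
\label{eq:kalman}
\text{no proper $J$-invariant subspace contains the range of $\Sigma$.}
\end{equation}

Let $\tH=H$ for \eqref{eq:sde}. For \eqref{eq:msde}, let $\tH=H+\kappa\,v\cdot\nb L$
with $\kappa>0$ small, so that
\[
F\cdot\nb\tH=-\alpha|v|^2+\kappa\,(v\cdot\nb^2L\,v-|\nb L|^2-\alpha\,v\cdot\nb L).
\]
Since $\nb^2L$ is bounded and $L\ge0$, we have $|\nb L|^2\le CL$. In both cases we obtain
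\begin{equation}
\label{eq:lyap}
H/2\le\tH\le2H,\qquad \G\tH\le-c|F|^2+C\e .
\end{equation}
Under (A.2) we also have $\tH-H(x_i)\asymp|x-x_i|^2\asymp|F|^2$ near $x_i$.

We use three known facts about the transition density $q_s(x,y)$ for constant $\eta$ and
fixed $s>0$. It is smooth, by H\"ormander's theorem. It is bounded above, and bounded
away from zero on compact sets, by the two-sided Gaussian estimates for Lipschitz drift
of Delarue and Menozzi~\cite[Theorem~1.1]{dm}. It satisfies detailed balance up to
velocity reversal (see, e.g., Pavliotis~\cite{pav}):
\begin{equation}
\label{eq:db}
e^{-\eta H(x)}q_s(x,y)=e^{-\eta H(y)}q_s(y^\dagger,x^\dagger).
\end{equation}

The one-period kernel is a finite composition of such kernels. It is therefore bounded
above, and bounded away from zero on compact sets. By \eqref{eq:lyap},
$\G\tH\le-c\tH+C$, so $\E_x\tH(X(P))\le e^{-cP}\tH(x)+C$. Harris' theorem \cite{hm}
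states that such a drift condition, with minorization on the sublevel sets of $\tH$,
gives a unique invariant law that attracts every initial law in total variation.
Propagating this law through one period proves Lemma~\ref{lem:periodic}. \qed

\subsection{A Representation of the Density}

For a density $p(x,t)$ evolving under the SDE, put $u(x,t)=e^{H(x)/\e}p(x^\dagger,t)$.
From now on $X_r$, $r\ge0$, denotes the process started at $x$ and run with the
\emph{reversed} schedule $\eta(t-r)$. That is,
\[
dX_r=F(X_r)\,dr+\sqrt{2\e}\,\Sigma\,dB^\e_r,\qquad
B^\e_r=\int_0^r(1+\e\,b(t-s))^{-1/2}\,dB_s .
\]
Since $b$ is a step function, summation by parts gives the pathwise bound
\begin{equation}
\label{eq:Be}
|B^\e_r-B_r|\le C\e\,(1+r)\sup_{s\le r}|B_s| .
\end{equation}
If $b$ is constant on $(t-s,t)$, then \eqref{eq:db} gives
$u(x,t)=\int u(y,t-s)\,e^{b[H(y)-H(x)]}q_s(x,y)\,dy$. Composing over the steps of $b$
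yields, for general $s$,
\begin{equation}
\label{eq:FK}
u(x,t)=\E\bigl[e^{\Theta_s}\,u(X_s,t-s)\bigr],\qquad
\Theta_s=\int_0^sb(t-r)\,dH(X_r).
\end{equation}

Set $T=\e^{-1/2}$, $\theta=1+\|b\|_\infty$ and
$\Gamma_s=\exp(\Theta_s+\theta H(X_s)-\theta H(x))$. By It\^o's formula,
\[
dH(X_r)=(-D+\eta^{-1}\Delta_\Sigma H)\,dr+dN_r,\qquad d\langle N\rangle_r=2\eta^{-1}D\,dr ,
\]
with $N$ a martingale. Put $a(r)=2(\theta+b(t-r))\in[2,4\theta]$, so that
$\Gamma_s^2=\exp\int_0^sa\,dH$. For small $\e$ we have $a-\frac12\ge a^2/\eta$. Since
$\exp(\int a\,dN-\int a^2\eta^{-1}D\,dr)$ is a supermartingale,
\begin{equation}
\label{eq:moment}
\E\Bigl[\Gamma_s^2\exp\Bigl(\tfrac12\int_0^sD(X_r)\,dr\Bigr)\Bigr]\le e^{C\e s}\le2,
\qquad s\le T .
\end{equation}
Moreover $\E\int_0^TD\,dr\le H(x)+C\e T$, so $\E\langle N\rangle_T\le C\e(1+H(x))$.
Hence, uniformly in $s\le T$, in $t$, and in $x$ in a compact set,
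\begin{equation}
\label{eq:heat}
\Theta_s=-\int_0^sb(t-r)D(X_r)\,dr+o_\Prob(1),\qquad
\int_0^sD(X_r)\,dr=H(x)-H(X_s)+o_\Prob(1).
\end{equation}

\begin{lemma}
\label{lem:apriori}
There is a ball $K_0$, independent of $\e$, with the following property. After
multiplication by a positive constant depending on $\e$, the function $u$ associated
with $p_\infty$ satisfies $u\le e^{\theta H}$ everywhere and $\sup_{K_0\times\R}u\ge1$.
\end{lemma}

\begin{proof}
The noiseless orbit $x(r)$ from $x$ satisfies
$e^{-Cr}|F(x)|\le|F(x(r))|\le e^{Cr}|F(x)|$. We claim that
$\int_0^PD(x(r))\,dr\ge c|F(x)|^2$. For \eqref{eq:sde} this holds because $D=|F|^2$. For
\eqref{eq:msde} we have $F(x)=(v(0),\dot v(0))$ and $|\ddot v|\le C|F(x)|$ on $[0,P]$.
Taylor's formula gives
$\|v\|_{L^2(0,r_0)}\ge(cr_0^{3/2}-Cr_0^{5/2})|F(x)|$ for small $r_0$, and the claim follows.

By Gronwall's inequality and \eqref{eq:Be},
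$\sup_{r\le P}|X_r-x(r)|\le C\sup_{r\le P}|B_r|$. Since $\sqrt D$ is Lipschitz,
$\E\exp(-\frac12\int_0^PD(X_r)\,dr)\to0$ as $|x|\to\infty$, uniformly in $\e$ and $t$.
By \eqref{eq:moment} and the Cauchy--Schwarz inequality, $\E\Gamma_P\le1/2$ for $x$
outside a fixed ball $K_0$. Thus \eqref{eq:FK} gives
\begin{equation}
\label{eq:contract}
u(x,t)\,e^{-\theta H(x)}\le\tfrac12\sup_y\,u(y,t-P)\,e^{-\theta H(y)},\qquad x\notin K_0 .
\end{equation}

Fix $\e$ and start from $p(\cdot,0)\propto e^{-H/\e}$, so that $u(\cdot,0)$ is constant.
The one-period kernel is bounded, so $u(\cdot,jP)$ is bounded on $K_0$ uniformly in
$j\in\mathbb N$. By \eqref{eq:contract}, $u(\cdot,jP)e^{-\theta H}$ is bounded uniformly
in $j$. By Lemma~\ref{lem:periodic} and boundedness of the kernel,
$p(\cdot,jP)\to p_\infty(\cdot,0)$ pointwise. So, for the periodic solution,
$ue^{-\theta H}$ is bounded at time $0$, and then at all times by \eqref{eq:FK} and
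\eqref{eq:moment}. Normalize its supremum to be $1$. By \eqref{eq:contract} this is also
its supremum over $K_0\times\R$. Since $H\ge0$, the lemma follows.
\end{proof}

From now on $u$ is this normalized periodic function. Both $e^{\Theta_s}$ and the
integrand in \eqref{eq:FK} are at most $e^{\theta H(x)}\Gamma_s$. By \eqref{eq:moment},
they are uniformly integrable for $s\le T$ and $x$ in a compact set.

\subsection{The Density near the Minimizers}

Let $U_i(\rho)$ be the component of $\{\tH\le H(x_i)+\rho\}$ that contains $x_i$. Fix a
small $\rho_0>0$ and put $U_i=U_i(\rho_0)$.

\begin{lemma}
\label{lem:relax}
The following hold as $\e\to0$, uniformly in $t$.
\begin{itemize}
\item[(a)] If $x\in U_i(\rho)$ with $\rho<\rho_0$, then $X$ leaves $U_i$ before time $T$
with probability at most $(\rho+C\sqrt\e)/\rho_0$.
\item[(b)] Uniformly for $x$ in a compact set, $\e^{-1/2}\min_i|X_T-x_i|$ is bounded in
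probability.
\end{itemize}
\end{lemma}

\begin{proof}
On $U_i$ the function $V_i=\tH-H(x_i)$ is nonnegative and satisfies
$\G V_i\le-cV_i+C\e$. Optional stopping gives (a). Applied to $e^{cr}V_i(X_r)$, it gives,
for $x\in U_i(\rho)$,
\begin{equation}
\label{eq:inside}
\E[V_i(X_s);\ X\text{ stays in $U_i$ up to time }s]\le\rho\,e^{-cs}+C\e .
\end{equation}
Fix $\rho$, and let $\tau$ be the hitting time of $\bigcup_iU_i(\rho)$. We show below that
\begin{equation}
\label{eq:tau}
\E\tau\le C_\rho\,(1+H(x))\log(1/\e).
\end{equation}
Then $\Prob(\tau>T/2)\to0$. The strong Markov property, (a) and \eqref{eq:inside} give
\[
\limsup_{\e\to0}\Prob\bigl(\min_i|X_T-x_i|>R\sqrt\e\bigr)\le\rho/\rho_0+C/R^2,
\]
with $C$ independent of $\rho$. Letting $\rho\to0$ proves (b).

Let $z$ be any critical point that is not a local minimizer. Split
$\zeta=x-z=\zeta_{\rm u}+\zeta_{\rm s}$ along the unstable and stable subspaces of $J$.
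Choose Euclidean norms on these subspaces such that, along the linear flow,
$\frac d{dr}\|\zeta_{\rm u}\|^2\ge c\|\zeta_{\rm u}\|^2$ and
$\frac d{dr}\|\zeta_{\rm s}\|^2\le-c\|\zeta_{\rm s}\|^2$. Put
$S=K_1\|\zeta_{\rm u}\|^2-\|\zeta_{\rm s}\|^2$. By \eqref{eq:kalman},
$\Delta_\Sigma\|\zeta_{\rm u}\|^2>0$, so $\Delta_\Sigma S>0$ for large $K_1$. Hence
$\G S\ge c(|\zeta|^2+\e)$ in a fixed neighborhood of $z$. There,
$f_z=\operatorname{arsinh}(S/(K_2\e))$ satisfies
\[
\G f_z\ \ge\ \frac{c(|\zeta|^2+\e)-C|\zeta|^2/K_2}{\sqrt{K_2^2\e^2+S^2}}\ \ge\ c'>0
\]
for a large fixed $K_2$. Also $|f_z|\le C\log(1/\e)$ and $|\nb f_z|\le C/\e$ there.

Let $\chi_z\ge0$ be smooth cutoffs with disjoint supports in these neighborhoods, equal
to $1$ near $z$. Put $\Psi=K_3\log(1/\e)\,\tH-\sum_z\chi_zf_z$. Near each $z$,
\eqref{eq:lyap} gives $\G\Psi\le CK_3\,\e\log(1/\e)-c'$. On the rest of the complement of
$\bigcup_iU_i(\rho)$, $|F|$ is bounded below and $\G(\chi_zf_z)\ge-C\log(1/\e)$. So
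$\G\Psi\le(C-c_\rho K_3)\log(1/\e)$ there. For large $K_3$ and small $\e$, we conclude
that $\G\Psi\le-c'/2$ outside $\bigcup_iU_i(\rho)$. Since $\Psi\ge-C\log(1/\e)$,
Dynkin's formula gives \eqref{eq:tau}.
\end{proof}

\begin{lemma}
\label{lem:local}
There are bounded numbers $u_i=u_i(\e)\ge0$ such that, uniformly in $t$ and for $x,y$
in compact sets,
\begin{align}
u(x_i+\sqrt\e\,y,t)&=u_i+o(1),\label{eq:local}\\
u(x,t)&=\sum_iu_i\,\E[e^{\Theta_T};\,X_T\in U_i]+o(1).\label{eq:rep}
\end{align}
Moreover $\max_iu_i\ge c$ for small $\e$.
\end{lemma}

\begin{proof}
Start at $x_i+\sqrt\e\,y$ and put $Y_r=(X_r-x_i)/\sqrt\e$. The drift of $Y$ is Lipschitz
uniformly in $\e$ and vanishes at $0$, so $Y$ has bounded fourth moments on bounded time
intervals. This drift is $JY$ plus a remainder that lies in the range of $\Sigma$ and is
bounded by $C\sqrt\e\,|Y|^2$. By Girsanov's theorem and Pinsker's inequality, deleting
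the remainder changes the law of $Y$ on a bounded interval by $O(\sqrt\e)$ in total
variation. The resulting process is Gaussian. It has the same mean as the solution of
$dY^0=JY^0dr+\sqrt2\,\Sigma\,dB$, $Y^0_0=y$, and its covariance at each time is within a
factor $1+O(\e)$ of that of $Y^0$. So $Y_s\to Y^0_s$ in total variation, locally
uniformly in $y$ and $s>0$. As $s\to\infty$, the law of $Y^0_s$ tends in total variation
to $\nu_i=N(0,\nb^2H(x_i)^{-1})$, locally uniformly in $y$.

Define $\tilde u(y)=\min\{u(x_i+\sqrt\e\,y,0),\,2e^{\theta H(x_i)}\}$ and
$u_i=\int\tilde u\,d\nu_i$. For $t\in[0,P]$, apply \eqref{eq:FK} with $s=t+jP$ and $j$ a
fixed positive integer. By \eqref{eq:heat}, $\Theta_s=o_\Prob(1)$. The truncation in
$\tilde u(Y_s)$ is inactive with probability tending to one. Uniform integrability gives
$u(x_i+\sqrt\e\,y,t)=\E\tilde u(Y_s)+o(1)$. Letting $\e\to0$ and then $j\to\infty$ proves
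\eqref{eq:local}.

Next apply \eqref{eq:FK} with $s=T$. Lemma~\ref{lem:relax}(b), \eqref{eq:local} and
uniform integrability give \eqref{eq:rep}. Finally, Lemma~\ref{lem:apriori} and
\eqref{eq:rep} give $1\le C\max_iu_i+o(1)$.
\end{proof}

\subsection{The Density near a Separating Saddle}

Fix $z=z_k$, drop the index $k$, and write $u_\pm,x_\pm,U_\pm$ for the objects with
index $k^\pm$. Let $\lambda>0$ be the unstable eigenvalue of $J$, with right and left
eigenvectors $\be$ and $\ell$. By \eqref{eq:kalman}, $\Sigma^\top\ell\ne0$. We choose
their scales and signs, and the time origins of the descents, so that
\[
|\Sigma^\top\ell|^2=\lambda,\qquad \ell\cdot\be=1,\qquad
\phi^\pm(r)=z\pm e^{\lambda r}\be+O(e^{2\lambda r})\quad(r\to-\infty).
\]
Put $a_\pm=u_\pm A_b(g^\pm)$, and let $\Phi$ be the standard normal distribution function.

\begin{lemma}
\label{lem:saddle}
For each fixed $y$,
\[
\frac1P\int_0^Pu(z+\sqrt\e\,y,t)\,dt=a_-+(a_+-a_-)\,\Phi(\ell\cdot y)+o(1).
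\]
\end{lemma}

\begin{proof}
Use the same Brownian motion for all $\e$ and $t$, and fix $t$. The process
$\zeta_r=X_r-z$ satisfies
\[
\zeta_r=\sqrt\e\,Y_r+\int_0^re^{J(r-s)}F_2(\zeta_s)\,ds,\qquad
Y_r=e^{Jr}y+\sqrt2\,\Sigma B^\e_r+\sqrt2\int_0^rJe^{J(r-s)}\Sigma B^\e_s\,ds,
\]
where $F_2(\zeta)=F(z+\zeta)-J\zeta=O(|\zeta|^2)$. The matrix $e^{-\lambda r}e^{Jr}$ is
bounded for $r\ge0$ and tends to $\be\,\ell^\top$. By \eqref{eq:Be}, almost surely
$K=1+\sup_{\e,r}e^{-\lambda r}|Y_r|$ is finite, and $e^{-\lambda r}Y_r\to Z\be$ as
$(r,\e)\to(\infty,0)$, where
\[
Z=\ell\cdot y+\sqrt2\int_0^\infty e^{-\lambda s}\,\ell\cdot\Sigma\,dB_s\ \sim\ N(\ell\cdot y,1).
\]
Note that $Z$ does not depend on $t$.

Put $\delta_r=\sqrt\e\,e^{\lambda r}$. If $|\zeta_s|\le2K\delta_s$ on $[0,r]$, the
integral equation gives $|\zeta_r-\sqrt\e\,Y_r|\le C_1K^2\delta_r^2$. By continuity, both
bounds hold as long as $C_1K\delta_r<1$. With $t_\e=\log(1/\e)/(2\lambda)$, we obtain
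\[
\limsup_{\e\to0}\,\bigl|\zeta_{t_\e+r}-Ze^{\lambda r}\be\bigr|\le C_1K^2e^{2\lambda r}
\qquad\text{whenever }C_1Ke^{\lambda r}<1 .
\]
Also $\sqrt\e\,B^\e_{t_\e+r}\to0$ locally uniformly in $r$. By Gronwall's inequality and
a diagonal argument, every sequence $\e\to0$ has a subsequence along which
$X_{t_\e+\cdot}$ converges locally uniformly to a noiseless orbit. That orbit is
$z+Ze^{\lambda r}\be+O(e^{2\lambda r})$ as $r\to-\infty$, which identifies it on the
unstable manifold of $z$. Hence, almost surely on $\{\pm Z>0\}$,
\[
X_{t_\e+r}\to\phi^\pm(r+\sigma)\quad\text{locally uniformly in $r$},\qquad
\sigma=\lambda^{-1}\log|Z| .
\]

The remaining statements are on the event $\{\pm Z>0\}$. Apply
Lemma~\ref{lem:relax}(a) from time $t_\e+R$, choosing first $\rho$ small and then $R$
large. This shows $X_T\in U_\pm$ outside an event of vanishing probability. By
Lemma~\ref{lem:relax}(b) and \eqref{eq:heat},
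\[
\int_0^TD(X_r)\,dr\to H(z)-H(x_\pm)=\|g^\pm\|_1\quad\text{in probability}.
\]
So the nonnegative functions $r\mapsto D(X_{t_\e+r})\mathbf 1_{\{0\le t_\e+r\le T\}}$
converge locally uniformly to $g^\pm(\cdot+\sigma)$, and their integrals converge. They
therefore converge in $L^1(\R)$, in probability. By \eqref{eq:heat},
\[
\Theta_T=-(b*g^\pm)(t-t_\e+\sigma)+o_\Prob(1).
\]
Insert this in \eqref{eq:rep} and use uniform integrability:
\[
u(z+\sqrt\e\,y,t)=\sum_\pm u_\pm\,\E\bigl[e^{-(b*g^\pm)(t-t_\e+\sigma)};\ \pm Z>0\bigr]+o(1).
\]
The error is bounded, so we may average over $t\in[0,P]$. By Fubini's theorem and
periodicity, the shift $\sigma-t_\e$ drops out. The result is
$\sum_\pm a_\pm\Prob(\pm Z>0)+o(1)$.
\end{proof}

\subsection{Flux Balance and Completion of the Proof}

\begin{lemma}
\label{lem:flux}
At every separating saddle, $a_+-a_-\to0$ as $\e\to0$.
\end{lemma}

\begin{proof}
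Let $h=H(z)$ and $Q(y)=\frac12\,y\cdot\nb^2H(z)\,y$. On the stable subspace $\ell^\perp$
we have $Q(y)=\int_0^\infty|\Sigma^\top\nb Q(e^{Jr}y)|^2dr$. This is positive for $y\ne0$;
for \eqref{eq:msde}, note that $v\equiv0$ along a linear orbit forces $w\equiv0$. Since
$Q(y^\dagger)=Q(y)$, the form $Q$ is also positive definite on $(\ell^\dagger)^\perp$.

Consequently $H>h$ at the points $x\ne z$ of the hyperplane
$\{\ell^\dagger\cdot(x-z)=0\}$ that are close to $z$. By the Morse lemma, the two local
pieces of $\{H<h\}$ are tangent to opposite cones, so they lie on opposite sides of this
hyperplane. Let $O$ be the component of $\{H<h\}$ containing the piece on the positive
side. Let $O'$ be the union of the other components. As $z$ is separating, $O'$ contains
the other piece. For \eqref{eq:msde} we use here that $\{H<h\}$ retracts onto $\{L<h\}$
by shrinking $v$. By (A.2), $\overline O\cup\overline{O'}=\{H\le h\}$ and
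$\overline O\cap\overline{O'}=\{z\}$.

Let $\mathcal O_r$ be the open ball of small radius $r$ at $z$. Choose three smooth
functions:
\begin{itemize}
\item $\psi$ nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$;
\item $\chi$ supported in $\mathcal O_{2r}$ and equal to $1$ on $\mathcal O_r$;
\item $\varphi_1$ compactly supported, equal to $1$ near
$\overline O\setminus\mathcal O_r$ and to $0$ near $\overline{O'}\setminus\mathcal O_r$.
\end{itemize}
Put $\varphi=\chi\,\psi(\ell^\dagger\cdot(x-z)/\sqrt\e)+(1-\chi)\varphi_1$. Since
$\int\varphi\,p_\infty\,dx$ is periodic in $t$,
\begin{equation}
\label{eq:flux}
\frac1P\int_0^P\!\!\int(\G\varphi)(x)\,u(x^\dagger,t)\,e^{-(H(x)-h)/\e}\,dx\,dt=0,
\end{equation}
where $\G$ is taken at $\eta(t)$.

For small $\e$, the function $\varphi$ is locally constant on a fixed neighborhood of
$\{H\le h\}\setminus\mathcal O_r$. So outside $\mathcal O_r$ the integrand is supported
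in a fixed compact set on which $H\ge h+c$. This part of \eqref{eq:flux} is
exponentially small.

Inside $\mathcal O_r$, substitute $x=z+\sqrt\e\,y$. The integrand is supported in the
slab $|\ell^\dagger\cdot y|\le1$. There $|\G\varphi|\le C(1+|y|)$, $u\le C$, and
$(H-h)/\e\ge c|y|^2-C$ if $r$ is small. Pointwise and uniformly in $t$, $\G\varphi$ tends
to $\G_0[\psi(\ell^\dagger\cdot y)]$, where
\[
\G_0f=Jy\cdot\nb f+\Delta_\Sigma f=e^{Q}\,\nb\cdot(e^{-Q}\Lambda^\top\nb f).
\]
Dominated convergence, Lemma~\ref{lem:saddle} and $\ell\cdot y^\dagger=\ell^\dagger\cdot y$
turn \eqref{eq:flux} into
\[
\int\G_0[\psi(\ell^\dagger\cdot y)]\,
\bigl[a_-+(a_+-a_-)\Phi(\ell^\dagger\cdot y)\bigr]\,e^{-Q(y)}\,dy=o(1).
\]
Integrate by parts, using
$\ell^\dagger\cdot\Lambda^\top\ell^\dagger=|\Sigma^\top\ell|^2=\lambda$. The left side equals
\[
-\lambda\,(a_+-a_-)\int\psi'(\ell^\dagger\cdot y)\,\Phi'(\ell^\dagger\cdot y)\,e^{-Q(y)}\,dy .
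\]
The last integral is finite, positive and independent of $\e$.
\end{proof}

By Lemma~\ref{lem:flux}, the vector $(u_i)$ solves \eqref{eq:balance} up to $o(1)$. It
is bounded, $\max_iu_i\ge c$, and the saddle tree is connected. Hence
$u_i=c_\e R_i(1+o(1))$, with $c_\e$ bounded above and away from zero. Now
$p_\infty(x,t)$ is proportional to $u(x^\dagger,t)e^{-H(x)/\e}$. By \eqref{eq:local}, the
bound $u\le e^{\theta H}$ and Laplace's method,
\[
\int_{\{w\in\mathcal B_i\}}u(x^\dagger,t)\,e^{-H(x)/\e}\,dx
=(2\pi\e)^{d'/2}\,s_i^{-1/2}\,e^{-L(\check w_i)/\e}\,(u_i+o(1))
\]
uniformly in $t$, where $d'$ is the dimension of $x$. The region
$\{w\notin\bigcup_{i\in\I}\mathcal B_i\}$ contributes $O(e^{-c/\e})$. Dividing by the
total mass proves Theorem~\ref{thm:law} for both dynamics. \qed

\section{Proofs of Theorem~\ref{thm:reach} and Proposition~\ref{prop:dense}}
\label{app:reach}

Let $\mathcal P$ be the set of bounded measurable periodic functions, with any period.
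Given $b\in\mathcal P$, cut a period into short intervals. On each of them, replace $b$
by two consecutive multiples of $c_0$, in proportions that preserve its mean. As the
mesh tends to zero, the resulting functions $c_0m$ stay bounded and converge weak-$*$ to
$b$. So $A_{c_0m}(g)\to A_b(g)$ for every $g\in L^1$, and we may compute $\Pi$ using all
of $\mathcal P$.

By \eqref{eq:balance}, the law is determined by the ratios
\[
\varrho_k(b)=\frac{R_{k^+}}{R_{k^-}}=\frac{A_b(g_k^-)}{A_b(g_k^+)} .
\]
Let $\mathcal R_k=\{\varrho_k(b):b\in\mathcal P\}$. It contains $\varrho_k(0)=1$.

\subsection{One Saddle}

\begin{lemma}
\label{lem:one}
If $g_k^+$ is a blur of $g_k^-$, then $\mathcal R_k\subset[1,\infty)$; otherwise
$\mathcal R_k\supset(0,1]$. If $g_k^-$ is a blur of $g_k^+$, then
$\mathcal R_k\subset(0,1]$; otherwise $\mathcal R_k\supset[1,\infty)$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first statement. We drop the index $k$. If
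$g^+=\mu*g^-$, Jensen's inequality gives $e^{-b*g^+}\le\mu*e^{-b*g^-}$. Averaging over a
period gives $A_b(g^+)\le A_b(g^-)$.

Suppose that some continuous periodic $f$ has $\max(f*g^+)>\max(f*g^-)$. Since
$a^{-1}\log A_{-af}(g)\to\max(f*g)$ as $a\to\infty$, we get $\varrho(-af)\to0$. By
continuity in $a$, $\mathcal R\supset(0,1]$.

It remains to show that $g^+$ is a blur of $g^-$ if no such $f$ exists. Taking $f=\pm1$
shows that the masses are equal. Fix $P$. For all continuous $P$-periodic $f$, the
hypothesis applied to the reflection of $f$ gives
\[
\int f g^+\le\max_s\int f(r)\,g^-(r-s)\,dr .
\]
The periodizations of $\mu*g^-$, with $\mu$ a probability measure on $\R/P\mathbb Z$,
form a convex and weak-$*$ compact set of measures on this circle. By the Hahn--Banach
theorem, it contains the periodization of $g^+$. Lift the corresponding measure to a
probability measure $\mu_P$ on $[-P/2,P/2)$. For $\varphi\in C_c(\R)$, the function
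$\varphi_*(s)=\int\varphi(r)g^-(r-s)\,dr$ is continuous and decays exponentially. Testing
against the periodization of $\varphi$ therefore gives
\[
\int\varphi\,g^+=\int\varphi_*\,d\mu_P+o(1),\qquad P\to\infty .
\]
Any vague limit point $\mu$ of $\mu_P$ thus satisfies $g^+=\mu*g^-$. The masses are
equal, so $\mu$ is a probability measure.
\end{proof}

\subsection{Acting on the Saddles Independently}

Let $\lambda_k$ be the unstable eigenvalue of $J$ at $z_k$. For both dynamics it is a
strictly monotone function of the negative Hessian eigenvalue. By (A.4) we may assume
$0=:\lambda_0<\lambda_1<\dots<\lambda_{n-1}$. The expansion of the descents gives
\begin{equation}
\label{eq:tail}
g_k^\pm(r)\asymp e^{2\lambda_kr},\qquad r\to-\infty .
\end{equation}
For \eqref{eq:msde} this uses that $\be$ has a nonzero velocity component. Let
$\mathcal K_k$ be the closure in $\R^{2k}$ of the set of positive multiples of the vectors
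\[
\mathbf A_k(b)=\bigl(A_b(g_1^+),A_b(g_1^-),\dots,A_b(g_k^+),A_b(g_k^-)\bigr),
\qquad b\in\mathcal P .
\]

\begin{lemma}
\label{lem:gate}
The set $\mathcal K_k$ is a convex cone. For every $b_0\in\mathcal P$ it contains
\begin{equation}
\label{eq:gate}
\Bigl(0,\dots,0,\ \frac{A_{b_0}(g_k^+)}{\|g_k^+\|_1},\
\frac{A_{b_0}(g_k^-)}{\|g_k^-\|_1}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $b,b'\in\mathcal P$ and $\vartheta\in(0,1)$. Let $b''$ be $P$-periodic, equal to $b$
on $[0,\vartheta P)$ and to $b'$ on $[\vartheta P,P)$. At points of $[0,P)$ at distance
more than $R$ from the junctions, $b''*g$ differs from $b*g$ or $b'*g$ by at most
$C\int_{|r|>R}g$. So $A_{b''}(g)\to\vartheta A_b(g)+(1-\vartheta)A_{b'}(g)$ as
$P\to\infty$. This proves convexity.

For the second claim we add a ramp that grows too fast for the tails \eqref{eq:tail} of
the earlier saddles. Fix $\nu\in(2\lambda_{k-1},2\lambda_k)$ and put
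\[
G(t)=e^{\nu t}+|t|,\qquad G_P(t)=\min_{j\in\mathbb Z}G(t+jP).
\]
Then $G_P\in\mathcal P$, $0\le G_P\le G$, and $G_P\to G$ pointwise as $P\to\infty$. By
Fatou's lemma, $G_P*g\to G*g\in(0,\infty]$ pointwise, for each profile $g$. For
$|t|\le P/2$ we have $G_P(t-r)\ge|t|-|r|$, and so $(G_P*g)(t)\ge\|g\|_1|t|-C$. Fix
$\kappa>0$, and let $P\to\infty$ through multiples of the period of $b_0$. By dominated
convergence,
\[
\kappa P\,A_{b_0+\kappa G_P}(g)\ \longrightarrow\
E_\kappa(g):=\kappa\int_\R e^{-(b_0*g)(t)-\kappa(G*g)(t)}\,dt .
\]
Thus $(E_\kappa(g_l^+),E_\kappa(g_l^-))_{l\le k}\in\mathcal K_k$.

For $g=g_l^\pm$ with $l<k$, \eqref{eq:tail} gives $\int e^{-\nu r}g(r)\,dr=\infty$, so
$E_\kappa(g)=0$. For $g=g_k^\pm$ this integral is a finite number $c_g>0$, and
\[
(G*g)(t)=c_ge^{\nu t}+\|g\|_1|t|+O(1).
\]
As $\kappa\to0$, the region $t>0$ contributes $O(\kappa\log(1/\kappa))$ to $E_\kappa(g)$.
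The contribution of $t<0$ tends to $A_{b_0}(g)/\|g\|_1$, because the Abel mean of a
periodic function is its average. Since $\mathcal K_k$ is closed, it contains
\eqref{eq:gate}.
\end{proof}

\begin{lemma}
\label{lem:product}
The vectors $(\varrho_1(b),\dots,\varrho_{n-1}(b))$, $b\in\mathcal P$, are dense in
$\mathcal R_1\times\dots\times\mathcal R_{n-1}$.
\end{lemma}

\begin{proof}
Fix targets $r_l\in\mathcal R_l$ and $\delta>0$. Suppose by induction that $b$ satisfies
$|\varrho_l(b)-r_l|<\delta$ for all $l<k$. Choose $b_0$ such that the last entry of
\eqref{eq:gate}, divided by the preceding one, equals $r_k$. If $g_k^+$ and $g_k^-$ have
equal masses, this is possible because $r_k\in\mathcal R_k$. If not, neither is a blur of
the other, and it is possible because $\mathcal R_k=(0,\infty)$ by Lemma~\ref{lem:one}.

Add a large multiple of \eqref{eq:gate} to $\mathbf A_k(b)$. The sum lies in
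$\mathcal K_k$ and has positive entries. Its first $k-1$ ratios are those of $b$, and its
last ratio is within $\delta$ of $r_k$. Ratios are scale invariant, and continuous at
vectors with positive entries. By the definition of $\mathcal K_k$, some
$b'\in\mathcal P$ satisfies $|\varrho_l(b')-r_l|<\delta$ for all $l\le k$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:reach}.}
If $i\preceq j$, Lemma~\ref{lem:one} gives $R_i\le R_j$ for every $b$. So $\Pi$ lies in
the stated polytope. Conversely, the points of the polytope with positive entries are
dense in it, since it is convex and contains $\pi^0$. Given such a point $\pi$, put
$R_i^*=\pi_i\sqrt{s_i}$ for $i\in\I$, and $R_i^*=1$ otherwise. The relation $\preceq$
never links a global minimizer to a non-global one. Hence $R_i^*\le R_j^*$ whenever
$i\preceq j$. By Lemma~\ref{lem:one}, $R^*_{k^+}/R^*_{k^-}\in\mathcal R_k$ for every $k$.
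Lemma~\ref{lem:product} now gives $\pi\in\Pi$. \qed

\subsection{Proof of Proposition~\ref{prop:dense}}
\label{app:dense}

Fix a descent $\phi$ from a separating saddle $z$. Let $g=|\dot\phi|^2>0$ be its profile,
and let $g_{\rm op}$ be the profile of the opposite descent. Both are Schwartz functions,
because each derivative is a smooth function of the position that vanishes at critical
points. Fix a bounded open interval $E$ on which $g$ is not constant.

\emph{Step 1: realizing a perturbed profile.} Let $h\in C_c^\infty(E)$ be small in $C^q$,
with
\begin{equation}
\label{eq:constraints}
\int h=0,\qquad\int\bigl(\sqrt{g+h}-\sqrt g\bigr)=0 .
\end{equation}
Let $l(s)$ be the value of $L$ at arc length $s$ along $\phi$. Define $\tilde l$ by
\[
\tilde s(t)=\int_{-\infty}^t\sqrt{g+h},\qquad
\tilde l(\tilde s(t))=L(z)-\int_{-\infty}^t(g+h).
\]
By \eqref{eq:constraints}, $\tilde l-l$ is supported in the arc $\phi(E)$. It tends to
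zero in $C^q$ with $h$. Take normal coordinates $(s,y)$ in a thin tube around this arc,
avoiding the critical points, the other descents and the rest of $\phi$. Put
$\widetilde L=L+(\tilde l-l)(s)\chi(y)$, where $\chi$ is a fixed cutoff equal to $1$ near
$y=0$. On the curve, $\nb\widetilde L$ is $\tilde l'(s)$ times the unit tangent, and
$d\tilde s/dt=-\tilde l'(\tilde s)$. So the same curve is a descent for $\widetilde L$,
with profile $g+h$. The other descents are unchanged.

For small $h$, the functions $L_\tau=L+\tau(\widetilde L-L)$, $0\le\tau\le1$, have the
same critical points. The flow of $-(\widetilde L-L)\nb L_\tau/|\nb L_\tau|^2$ carries
the sublevel sets of $L$ to those of $\widetilde L$, and is the identity near the
critical points. So the separating saddles are the same, and (A.1)--(A.4) persist.

\emph{Step 2: destroying the blur.} Since $g$ is not constant on $E$, there are
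$h_1,h_2\in C_c^\infty(E)$ for which the two vectors $(\int h_j,\int h_j/\sqrt g)$ are
linearly independent. Take $h_0\in C_c^\infty(E)$ with $\int h_0=2$, and put
\[
h(t)=\omega^{-q-1}h_0(t)\cos\omega t+c_1h_1(t)+c_2h_2(t).
\]
By the implicit function theorem, for large $\omega$ we can satisfy
\eqref{eq:constraints} with $c_1,c_2\to0$ as $\omega\to\infty$. Then $h\to0$ in $C^q$.
The Fourier transform of $g+h$ at $\omega$ is $\omega^{-q-1}(1+o(1))$, whereas
$\hat g_{\rm op}(\omega)=o(\omega^{-q-1})$. For large $\omega$ we therefore have
$|\widehat{g+h}(\omega)|>|\hat g_{\rm op}(\omega)|$, so $g+h$ is not a blur of $g_{\rm op}$.

This strict inequality survives small $L^1$ changes of $g_{\rm op}$. We can thus treat
the $2(n-1)$ descents in turn, with successively smaller perturbations. At the end the
relation $\preceq$ is empty, and Theorem~\ref{thm:reach} gives $\Pi=\Delta$. \qed

\section{Proof of Theorem~\ref{thm:momall}}
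\label{app:mom}

Consider a descent $\phi$ that ends at a global minimizer $x_j$, with Hessian eigenvalues
$\lambda'_1,\dots,\lambda'_d$. The eigenvalues of $J$ at $x_j$ are
$-\alpha/2\pm\mathrm i\omega_l$, where $\omega_l=(\lambda'_l-\alpha^2/4)^{1/2}>0$. They
are distinct, so $e^{(J+\alpha/2)t}$ is bounded for $t\in\R$. The function
$\zeta=\phi-x_j$ is nonzero, decays exponentially, and satisfies
$\dot\zeta=J\zeta+O(|\zeta|^2)$. Therefore
\[
\Bigl|\frac d{dt}\bigl(e^{-Jt}\zeta\bigr)\Bigr|\le C\,|\zeta|\,\bigl|e^{-Jt}\zeta\bigr| .
\]
As $|\zeta|$ is integrable at $+\infty$, $e^{-Jt}\zeta$ converges to a nonzero limit.
Expanding the velocity in an orthonormal eigenbasis of the Hessian gives
\begin{equation}
\label{eq:ring}
e^{\alpha t}g(t)=\sum_{l=1}^dc_l\cos^2(\omega_lt+\vartheta_l)+o(1),\qquad t\to\infty,
\end{equation}
where the $c_l\ge0$ are not all zero. For $f(t)=e^{\alpha t}g(t)$, which is bounded on
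$\R$, define
\[
\mathsf m_\omega(f)=\lim_{S\to\infty}\frac1S\int_0^Sf(t)\,e^{-\mathrm i\omega t}\,dt .
\]
By \eqref{eq:ring}, $\mathsf m_0(f)>0$. For $\omega>0$, we have $\mathsf m_\omega(f)\ne0$
exactly when $\omega=2\omega_l$ for some $l$ with $c_l>0$.

Suppose that $g^+=\mu*g^-$ on an edge between two global minimizers. Put
$f^\pm=e^{\alpha t}g^\pm$ and $\tilde\mu(ds)=e^{\alpha s}\mu(ds)$, so that
$f^+=\tilde\mu*f^-$. Fatou's lemma gives
$\mathsf m_0(f^+)\ge\tilde\mu(\R)\,\mathsf m_0(f^-)$, so $\tilde\mu$ is finite. Dominated
convergence then gives
\[
\mathsf m_\omega(f^+)=\mathsf m_\omega(f^-)\int e^{-\mathrm i\omega s}\,\tilde\mu(ds).
\]
Choose $\omega>0$ with $\mathsf m_\omega(f^+)\ne0$. The two Hessians have no common
eigenvalue, so $\mathsf m_\omega(f^-)=0$, a contradiction. Hence $\preceq$ is empty on
$\I$, and Theorem~\ref{thm:mom} gives $\Pi=\Delta$. \qed

\begin{thebibliography}{99}
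\small
\bibitem{azizian} W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the
long-run distribution of stochastic gradient descent? A large deviations analysis.
arXiv:2406.09241, 2024.
\bibitem{bakhtin} Y. Bakhtin. Exit asymptotics for small diffusion about an unstable
equilibrium. \emph{Stochastic Process. Appl.} 118, 2008.
\bibitem{berglund} N. Berglund. An Eyring--Kramers law for slowly oscillating bistable
diffusions. arXiv:2007.08443, revised 2021.
\bibitem{blackwell} D. Blackwell. Equivalent comparisons of experiments.
\emph{Ann. Math. Statist.} 24, 1953.
\bibitem{crooks} G. E. Crooks. Path-ensemble averages in systems driven far from
equilibrium. \emph{Phys. Rev. E} 61, 2361, 2000.
\bibitem{daizhu} X. Dai, Y. Zhu. On large batch training and sharp minima: a
Fokker--Planck perspective. arXiv:2112.00987, 2021.
\bibitem{day} M. V. Day. On the exit law from saddle points.
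\emph{Stochastic Process. Appl.} 60, 1995.
\bibitem{dm} F. Delarue, S. Menozzi. Density estimates for a random noise propagating
through a chain of differential equations. \emph{J. Funct. Anal.} 259, 2010.
\bibitem{drsv} M. I. Dykman, H. Rabitz, V. N. Smelyanskiy, B. E. Vugmeister. Resonant
directed diffusion in nonadiabatically driven systems. \emph{Phys. Rev. Lett.} 79,
1178, 1997.
\bibitem{getfert} S. Getfert, P. Reimann. Suppression of thermally activated escape by
heating. arXiv:0909.1510, 2009.
\bibitem{hm} M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for
Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications
VI}, Birkh\"auser, 2011.
\bibitem{hwang} C.-R. Hwang. Laplace's method revisited: weak convergence of probability
measures. \emph{Ann. Probab.} 8, 1980.
\bibitem{jarzynski} C. Jarzynski. Nonequilibrium equality for free energy differences.
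\emph{Phys. Rev. Lett.} 78, 2690, 1997.
\bibitem{jas} S. Jastrzebski, Z. Kenton, D. Arpit, N. Ballas, A. Fischer, Y. Bengio,
A. Storkey. Three factors influencing minima in SGD. arXiv:1711.04623, 2017.
\bibitem{keskar} N. S. Keskar, D. Mudigere, J. Nocedal, M. Smelyanskiy, P. T. P. Tang.
On large-batch training for deep learning: generalization gap and sharp minima.
\emph{ICLR}, 2017.
\bibitem{kifer} Y. Kifer. The exit problem for small random perturbations of dynamical
systems with a hyperbolic fixed point. \emph{Israel J. Math.} 40, 1981.
\bibitem{lehmann} E. L. Lehmann. Comparing location experiments.
\emph{Ann. Statist.} 16, 1988.
\bibitem{lrh} J. Lehmann, P. Reimann, P. H\"anggi. Activated escape over oscillating
barriers: the case of many dimensions. \emph{Phys. Status Solidi B} 237, 53--71, 2003.
\bibitem{li} Q. Li, C. Tai, W. E. Stochastic modified equations and adaptive stochastic
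gradient algorithms. \emph{ICML}, 2017.
\bibitem{mu} N. Mu, Z. Yao, A. Gholami, K. Keutzer, M. Mahoney. Parameter
re-initialization through cyclical batch size schedules. arXiv preprint, 2018.
\bibitem{pav} G. A. Pavliotis. \emph{Stochastic Processes and Applications}.
Springer, 2014.
\bibitem{reimann} P. Reimann, R. Bartussek, R. H\"aussler, P. H\"anggi. Brownian motors
driven by temperature oscillations. \emph{Phys. Lett. A} 215, 26, 1996.
\bibitem{sdg} V. N. Smelyanskiy, M. I. Dykman, B. Golding. Time oscillations of escape
rates in periodically driven systems. \emph{Phys. Rev. Lett.} 82, 3193, 1999.
\bibitem{sdrv} V. N. Smelyanskiy, M. I. Dykman, H. Rabitz, B. E. Vugmeister.
Fluctuations, escape, and nucleation in driven systems: logarithmic susceptibility.
\emph{Phys. Rev. Lett.} 79, 3113, 1997.
\bibitem{yang} N. Yang, Y. Zhang, Q. Ouyang, C. Tang, Y. Tu. Noise-driven exploration
and transient freezing select flat minima in stochastic gradient descent.
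arXiv:2601.10962, 2026.
\end{thebibliography}

\end{document}
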